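\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\trans{^{\rm T}}
\def\wh{\widehat}
\def\ind{{\bf 1}}
\def\sumi{\sum_{i=1}^n}
\def\bb{{\boldsymbol{\beta}}}
\def\ba{{\bf a}}
\def\bv{{\bf b}}
\def\h{{\bf h}}
\def\z{{\bf z}}
\def\Z{{\bf Z}}
\def\bG{{\bf G}}
\def\bH{{\bf H}}
\def\bI{{\bf I}}
\def\bS{{\bf S}}
\def\bT{{\bf T}}
\def\zero{{\bf 0}}
\def\ml{{\mathcal{L}}}
\def\Pn{{\mathbb{P}_n}}
\def\pr{\hbox{pr}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Asymptotic Normality for the\\[1mm]
Minimal Clinically Important Difference}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The minimal clinically important difference (MCID) is the threshold above which
patients regard a change in their score as a real improvement. Zhou, Bisson and
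Zhao (2021) estimate a linear MCID by minimizing a nonconvex surrogate risk, and
their main theorem asserts that the estimator is asymptotically normal. In this
paper, we give a short proof. The surrogate has a Lipschitz derivative, so the
first-order condition can be written exactly as a linear system, whose matrix
converges by dominated convergence. The argument needs no convex decomposition,
preliminary rate or chaining, and two moments of the covariates suffice. One
application of Bernstein's inequality extends it to a shrinking smoothing
parameter, under the original moment and rate conditions. We also prove
identification and consistency, and we show by examples that the hypotheses left
implicit in the original proof cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clinical trial can detect a treatment effect that is too small for any patient
to notice. The minimal clinically important difference (MCID) of
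\citet{jaeschke} gives a scale on which to judge whether an effect matters.
Since the MCID is itself estimated from data, it should be reported with a
confidence interval, and the usual interval rests on a normal approximation.
This paper concerns the proof of that approximation.

\subsection{What is Known about the Estimator}

\citet{hedayat} cast the estimation of the MCID as a classification problem.
\citet{zhou}, henceforth ZBZ, took the threshold to be linear in the patient's
covariates and replaced the zero-one loss by a smooth nonconvex surrogate. Their
Theorem~1 states that the resulting estimator is asymptotically normal with a
sandwich covariance. Existing arguments for results of this kind fall into three
groups.

The first is based on convexity, as in \citet{pollard} and \citet{koo}. This is
the route of ZBZ. They split the surrogate into two convex parts, bound the
Taylor remainder of each part region by region, and derive a local quadratic
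expansion. To pass from the expansion to the minimizer they invoke convexity of
the whole criterion. The criterion, however, is bounded and nonconstant in the
intercept, so it is not convex, and this step needs a replacement.

The second is based on empirical processes. For a fixed smoothing parameter, and
once identification and consistency have been proved, one may apply Theorem~5.21
or 5.23 of \citet{vdv}. These theorems rest on a maximal inequality proved by
chaining, and they do not cover a loss that changes with the sample size.

The third expands the score by Taylor's formula, in the manner of \citet{cramer}.
It underlies the smoothed maximum score theory of \citet{horowitz}; see also
\citet{liu} for strictly concave surrogate scores. Both papers assume a compact
parameter set and a loss that is twice differentiable everywhere. Here the
parameter is unrestricted, and the derivative of the quadratic surrogate of ZBZ
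has corners. In related work on the MCID, \citet{feng22} and \citet{feng21} treat
high-dimensional covariates under smoothness conditions on the density, and
\citet{wu} question the role of the smoothing parameter in the variance formula
of ZBZ.

\subsection{Our Contribution}

We follow the third route, with a difference quotient in place of the second
derivative. First, one convolution formula shows that the population risk is
nondecreasing along every ray from the true parameter. This gives identification
and then consistency on the whole parameter space. Second, the first-order
condition becomes an exact linear equation for the estimation error. For a fixed
smoothing parameter the theorem follows at once, with no remainder to expand and
no rate to establish. Third, when the smoothing parameter varies with the sample
size, Bernstein's inequality on a single grid takes the place of dominated
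convergence.

No result of ZBZ is used. Beyond the classical limit theorems, we cite only the
Glivenko--Cantelli theorem for half-spaces and, in the varying case, Bernstein's
inequality. The individual devices are not new. Viewing the surrogate as an
integrated kernel follows \citet{horowitz} and \citet{feng22}. The monotonicity
facts in Lemma~\ref{lem:risk} are those of \citet{wintner} and \citet{anderson}.
The consistency argument is the standard one \citep[Theorem~5.7]{vdv}, the
dominated convergence step is that of \citet[Lemma~4.3]{newey}, and truncation
followed by a grid bound is routine for kernel estimators \citep{hansen}.

Section~\ref{sec:method} gives the model, the estimator and the results.
Section~\ref{sec:ex} examines the hypotheses through examples, and
Section~\ref{sec:disc} closes with a discussion. The proofs are in the Appendix.

\section{Method}\label{sec:method}

\subsection{Problem Formulation}

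Let $X$ be the change in a patient's score, $Y\in\{-1,1\}$ the patient's report
of improvement, and $\Z\in\mathbb{R}^p$ a covariate vector whose first entry
is~$1$. Put $\pi=\pr(Y=1)\in(0,1)$, $w(1)=1/\pi$ and $w(-1)=1/(1-\pi)$.
Throughout we work in the model of ZBZ. Given $(Y,\Z)$, the density of $X$ is
$f(x-\ba\trans\Z)$ if $Y=1$ and $f(x-\bv\trans\Z)$ if $Y=-1$, where $f$ is even
and nonincreasing on $(0,\infty)$. The target is $\bb^0=(\ba+\bv)/2$, and the
MCID at the profile $\z$ is $\z\trans\bb^0$. Write
\[
\xi(\bb)=Y(X-\bb\trans\Z),\qquad \xi=\xi(\bb^0),\qquad m=(\ba-\bv)\trans\Z/2 .
\]
Since $f$ is even, $\xi-m$ has density $f$ and is independent of $(Y,\Z)$.

The surrogate is built from a concave function $l$ on $[0,1/2]$ with $l(0)=1$,
$l(1/2)=1/2$, $l'(0)=0$, $l'(1/2)=-k$ and $|l''|\le M$. We do not need the
symmetry of $l''$ that ZBZ also impose. Let $L(u)$ equal $1$, $l(u)$, $1-l(1-u)$
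and $0$ on $(-\infty,0]$, $(0,1/2]$, $(1/2,1]$ and $(1,\infty)$, respectively.
For $\delta>0$ set
\[
L_\delta(u)=L(u/\delta),\qquad \psi=L_\delta',\qquad
\ml(\bb)=E[w(Y)L_\delta\{\xi(\bb)\}].
\]
The first derivatives of the four pieces agree at the junctions. Hence $-\psi$ is
a probability density on $[0,\delta]$, symmetric and unimodal about $\delta/2$,
and differentiable except at three points at most. For all real $u$ and $t$,
\begin{equation}\label{eq:psi}
0\le-\psi(u)\le k/\delta,\qquad |\psi(u+t)-\psi(u)|\le M|t|/\delta^2 .
\end{equation}
The piecewise definition plays no further role.

To identify $\bb^0$, ZBZ rely on two assumptions that appear in their proofs but
not in their statements. We make them explicit.
\begin{itemize}
\item[(C0)] $Y$ is independent of $\Z$, and $(\ba-\bv)\trans\Z\ge\delta$ almost
surely.
\end{itemize}
The proof of their Lemma~1 uses independence when it cancels $w(y)$ against
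$\pr(Y=y\mid\Z)$. The proof of their Lemma~2 appeals to an unstated condition on
$\delta$ and works on the interval $[\bv\trans\z+\delta,\ba\trans\z-\delta]$,
which requires the stronger bound $(\ba-\bv)\trans\z\ge2\delta$.
Section~\ref{sec:ex} shows that the theorem is false if either half of (C0) is
simply deleted.

\begin{lemma}\label{lem:risk}
Let $\kappa(s)=-\psi(s+\delta/2)$, let $g=f*\kappa$ have distribution function
$F$, and put $c=m-\delta/2$. Then $g$ is even and $g'\le0$ on $(0,\infty)$, with
strict inequality if $f$ is strictly decreasing there. Moreover,
\begin{equation}\label{eq:risk}
\ml(\bb^0+\h)=E\{w(Y)F(Y\h\trans\Z-c)\},\qquad \h\in\mathbb{R}^p .
\end{equation}
Under {\rm(C0)}, $s\mapsto\ml(\bb^0+s\h)$ is nondecreasing on $[0,\infty)$ for
every $\h$.
\end{lemma}

\subsection{Estimator}

Let $(x_i,y_i,\z_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,\Z)$, and
define $w_i$, $\xi_i(\bb)$ and $\xi_i$ accordingly. Let $\bb_{-1}$ denote $\bb$
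without its intercept. For $\lambda>0$, the estimator $\wh\bb_\lambda$ is any
measurable minimizer over $\mathbb{R}^p$ of
\[
\ml_\lambda(\bb)=\frac1n\sumi w_iL_\delta\{\xi_i(\bb)\}
+\frac\lambda2\|\bb_{-1}\|^2 .
\]
The minimum is attained, because the penalty confines $\bb_{-1}$ to a bounded
set, on which $\ml_\lambda$ is constant in the intercept near $+\infty$ and near
$-\infty$. Since $\ml_\lambda$ is continuously differentiable,
\begin{equation}\label{eq:foc}
\bS_n(\wh\bb_\lambda)=-\lambda\,(0,\wh\bb_{\lambda,-1}\trans)\trans,
\qquad\text{where}\quad
\bS_n(\bb)=-\frac1n\sumi w_iy_i\z_i\,\psi\{\xi_i(\bb)\}.
\end{equation}

\subsection{Theory}

Suppose that $E\|\Z\|^2<\infty$. The variable $\xi(\bb)$ has no atoms, so by
\eqref{eq:psi} and dominated convergence $\ml$ is twice differentiable, with
gradient and Hessian
\[
\bS(\bb)=E\,\bS_n(\bb),\qquad \bH(\bb)=E[w(Y)\psi'\{\xi(\bb)\}\Z\Z\trans].
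\]
Put $\bH=\bH(\bb^0)$ and $\bG=E\{w(Y)^2\psi(\xi)^2\Z\Z\trans\}$. These are the
matrices of ZBZ. Their regularity conditions, including the invertibility that
their covariance formula presupposes, are as follows.
\begin{itemize}
\item[(C1)] $\bH(\bb)$ is continuous in $\bb$, and $\bH$ is nonsingular.
\item[(C2)] $E\|\Z\|^4<\infty$.
\item[(C3)] $n^{1/2}\lambda\to0$ and $n\delta^4\to\infty$.
\end{itemize}
If $\delta=\delta_n$ varies, then $\ml$, $\bH$ and $\bG$ depend on $n$. The proof
in ZBZ takes the continuity modulus and the curvature bound of the Hessian to be
free of $n$. For varying $\delta$ we therefore require (C0) for every $n$ and
read (C1) in the same uniform sense.
\begin{itemize}
\item[(C1$'$)] $\sup_n\|\bH(\bb)-\bH\|\to0$ as $\bb\to\bb^0$, and
$\sup_n\|\bH^{-1}\|<\infty$.
\end{itemize}

\begin{lemma}\label{lem:cons}
{\rm(i)} Assume {\rm(C0)} and $E\|\Z\|^2<\infty$. If $\delta$ is fixed and $\bH$
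is nonsingular, or if {\rm(C1$'$)} holds, then
\begin{equation}\label{eq:sep}
\inf_n\,\inf_{\|\h\|\ge r}\{\ml(\bb^0+\h)-\ml(\bb^0)\}>0
\qquad\text{for every }r>0 .
\end{equation}
{\rm(ii)} If \eqref{eq:sep} holds and $\lambda\to0$, then
$\wh\bb_\lambda\to\bb^0$ in probability.
\end{lemma}

We can now state the theorem of ZBZ.

\begin{theorem}\label{thm:fixed}
Let $\delta$ be fixed. Under {\rm(C0)--(C3)},
\[
\sqrt n(\wh\bb_\lambda-\bb^0)\to N(\zero,\bH^{-1}\bG\bH^{-1})
\quad\text{in distribution.}
\]
This remains true if {\rm(C1)} is weakened to nonsingularity of $\bH$, {\rm(C2)}
is weakened to $E\|\Z\|^2<\infty$, and {\rm(C0)} is replaced by \eqref{eq:sep}.
\end{theorem}

Condition (C3) also permits $\delta\to0$. The covariance then changes with $n$,
so the assertion has to be standardized. In this case we use $f>0$, which follows
from the strict monotonicity of $f$ on which Lemma~1 of ZBZ relies.

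\begin{theorem}\label{thm:vary}
Let $\delta=\delta_n$ and $f>0$. Under {\rm(C0)}, {\rm(C1$'$)}, {\rm(C2)} and
{\rm(C3)},
\[
\sqrt n\,\bG^{-1/2}\bH(\wh\bb_\lambda-\bb^0)\to N(\zero,\bI_p)
\quad\text{in distribution.}
\]
\end{theorem}

The limit law for the MCID of an individual patient follows.

\begin{corollary}\label{cor}
For a profile $\z_0$, let $\sigma^2=\z_0\trans\bH^{-1}\bG\bH^{-1}\z_0$. In
distribution, $\sqrt n\,\z_0\trans(\wh\bb_\lambda-\bb^0)\to N(0,\sigma^2)$ in the
setting of Theorem~\ref{thm:fixed}, and
$\sqrt n\,\z_0\trans(\wh\bb_\lambda-\bb^0)/\sigma\to N(0,1)$ in that of
Theorem~\ref{thm:vary}.
\end{corollary}

\section{Examples}\label{sec:ex}

Examples (E1)--(E3), with $\lambda=1/n$, satisfy every hypothesis printed in ZBZ.
They show why (C0) and (C1$'$) have to be stated. In the first two $\delta$ is
fixed, and we use a consequence of \eqref{eq:basic} below: $\wh\bb_\lambda$ can
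converge in probability to $\bb^0$ only if $\bb^0$ minimizes $\ml$.

\medskip\noindent
(E1): \emph{The bound on $\delta$ cannot be deleted.} Let $p=1$, let $f$ be
standard normal, and let $0<a-b<\delta$, so that $c<0$. By Lemma~\ref{lem:risk},
$H=2g'(|c|)<0$. Thus $\beta^0$ is a strict local maximizer of $\ml$, and the
estimator is inconsistent.

\medskip\noindent
(E2): \emph{Independence cannot be deleted.} Let $f$ be standard normal,
$\delta=1$, $\ba=-\bv=(1,1)\trans$ and $\Z=(1,Z_2)\trans$, with $Z_2$ uniform on
$\{0,1\}$ and $\pr(Y=1\mid\Z)=1/4+Z_2/2$. Then $w\equiv2$, and \eqref{eq:risk}
gives $\bH=-2E\{g'(c)\Z\Z\trans\}$, which is positive definite. But the second
entry of $\bS(\bb^0)=2E\{Yg(c)\Z\}$ is $g(3/2)/2\ne0$, so the estimator is again
inconsistent.

\medskip\noindent
(E3): \emph{For varying $\delta$, (C1) at each $n$ is not enough.} Let $p=1$,
$a=-b=1$, $f(t)\propto\exp\{-(|t|-1)^3\}$ and $\delta=n^{-1/5}$. Then $H$ is an
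average of $-2f'$ over $[1-\delta,1]$, so $0<H=O(\delta^2)$, while
$G\ge f(1)\int\psi^2\ge f(1)/\delta$. Hence $\sqrt n\,G^{-1/2}H=O(1)$. For each
$r>0$, the gap $\ml(\pm r)-\ml(0)$ is positive and converges to the corresponding
gap of the zero-one risk, which is also positive. With Lemma~\ref{lem:risk} this
gives \eqref{eq:sep}. The estimator is therefore consistent, and the standardized
error tends to $0$ in probability.

\medskip\noindent
(E4): \emph{Condition (C1$'$) holds for the usual densities.} Let $f$ be
Lipschitz, with $f'$ continuous and negative on $(0,\infty)$. This includes the
normal, Student, Laplace, Cauchy and logistic densities named by ZBZ. Assume (C0)
and (C1) for each $n$, together with (C2), and let $\delta\to0$. Since $g'(x)$ is
an average of $f'$ over $[x-\delta/2,x+\delta/2]$, dominated convergence gives
\[
\bH(\bb^0+\h)=E\{w(Y)g'(Y\h\trans\Z-c)\Z\Z\trans\}\to-2E\{f'(m)\Z\Z\trans\}
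\quad\text{as }(\h,\delta)\to(\zero,0).
\]
The limit is positive definite, because $m>0$ and (C1) forces $E\Z\Z\trans$ to be
nonsingular. This yields (C1$'$).

\section{Discussion}\label{sec:disc}

The splitting of the surrogate into convex parts is useful for computation, but
the limit theory needs only that $-\psi$ is a symmetric unimodal Lipschitz
density. The proof also explains the regularity conditions. Fourth moments and
the rate $n\delta^4\to\infty$ are used only when $\delta$ varies. In that case
$\bG$ is of exact order $1/\delta$, so in (E4) the estimator converges at the
rate $(n\delta)^{-1/2}$. This bears on the question of \citet{wu} about the role
of $\delta$.

As in the theorem of ZBZ, the results concern a global minimizer, with known
weights and nonrandom tuning parameters. Estimated weights, cross-validated
tuning, and local minimizers returned by an iterative algorithm would each need a
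separate argument.

\section*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

We write $\wh\h=\wh\bb_\lambda-\bb^0$, and $\Pn$ denotes the sample average.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The density $\kappa$ is even, Lipschitz and nonincreasing on $(0,\infty)$. So $g$
is even, and for $x>0$,
\[
g'(x)=\int_0^\infty\kappa'(s)\{f(x-s)-f(x+s)\}\,ds\le0,
\]
because $|x-s|<x+s$. The inequality is strict if $f$ is strictly decreasing.

Let $W$ have density $\kappa$ and be independent of $(X,Y,\Z)$. Then
$L_\delta(u)=\pr(W+\delta/2>u)$. Also $\xi(\bb^0+\h)=\xi-Y\h\trans\Z$, and
$\xi-m-W$ has density $g$ given $(Y,\Z)$. Conditioning on $(Y,\Z)$ proves
\eqref{eq:risk}.

Under (C0), averaging over $Y$ turns \eqref{eq:risk} into
$E\{F(\h\trans\Z-c)+F(-\h\trans\Z-c)\}$, with $c\ge0$. The function
$t\mapsto F(t-c)+F(-t-c)$ is even, and its derivative $g(t-c)-g(t+c)$ is
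nonnegative for $t\ge0$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
(i) By Lemma~\ref{lem:risk}, $\bb^0$ minimizes $\ml$. Hence $\bS(\bb^0)=\zero$
and $\bH$ is positive semidefinite. As $\bH^{-1}$ is bounded,
$\bH\succeq\gamma\bI_p$ for some $\gamma>0$ free of $n$. Moreover,
\begin{equation}\label{eq:pop}
\bS(\bb^0+\h)=\bH\h+o(\|\h\|)\quad\text{as }\h\to\zero,\text{ uniformly in }n.
\end{equation}
For fixed $\delta$ this is differentiability, and under (C1$'$) it follows from
the mean value inequality. Integrating along segments gives
$\ml(\bb^0+\h)-\ml(\bb^0)\ge\gamma\|\h\|^2/4$ on a ball $\|\h\|\le r_0$ that is
free of $n$. By monotonicity along rays, the difference is at least
$\gamma r_0^2/4$ outside this ball.

(ii) The Glivenko--Cantelli theorem for half-spaces \citep{vc} states that, for
an i.i.d.\ sample in Euclidean space and a fixed Borel set $B$,
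$\sup_A|(\Pn-E)\ind_{A\cap B}|\to0$ in probability, where $A$ ranges over all
open half-spaces. Now $L_\delta(u)$ is the average of $\ind_{\{u<s\}}$ over $s$
with density $-\psi$. Therefore, for all $\bb$ and $\delta$,
\[
\big|(\Pn-E)\,w(Y)L_\delta\{\xi(\bb)\}\big|\le D_n:=\sum_{y=\pm1}w(y)
\sup_{\bb',s}\big|(\Pn-E)\ind_{\{Y=y,\ \xi(\bb')<s\}}\big|=o_p(1).
\]
Since $\ml_\lambda(\wh\bb_\lambda)\le\ml_\lambda(\bb)$, we obtain
\begin{equation}\label{eq:basic}
\ml(\wh\bb_\lambda)\le\ml(\bb)+2D_n+\lambda\|\bb\|^2/2
\qquad\text{for every }\bb .
\end{equation}
Take $\bb=\bb^0$ and apply \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Under either set of hypotheses, \eqref{eq:sep} holds and $\wh\h=o_p(1)$, by
Lemma~\ref{lem:cons}. In particular $\bS(\bb^0)=\zero$. Define
$q(u,t)=\{\psi(u+t)-\psi(u)\}/t$ for $t\ne0$, and $q(u,0)=\psi'(u)$, which exists
almost surely at $u=\xi$. Since $y_i^2=1$, we have the identity
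\[
\bS_n(\wh\bb_\lambda)-\bS_n(\bb^0)=\wh\bH\,\wh\h,\qquad
\wh\bH=\frac1n\sumi w_i\,q(\xi_i,-y_i\z_i\trans\wh\h)\,\z_i\z_i\trans .
\]
By \eqref{eq:foc}, (C3) and the central limit theorem,
\[
\wh\bH\,\sqrt n\,\wh\h=-\sqrt n\,\bS_n(\bb^0)+o_p(1)\to N(\zero,\bG).
\]
By Slutsky's lemma it remains to show that $\wh\bH\to\bH$ in probability. The law
of large numbers gives this for $\bH_n=\Pn\{w(Y)\psi'(\xi)\Z\Z\trans\}$. To
compare the two matrices, put
\[
\omega_r=w(Y)\|\Z\|^2\sup_{|t|\le r\|\Z\|}|q(\xi,t)-\psi'(\xi)| .
\]
Then $\omega_r\to0$ almost surely as $r\to0$, and
$\omega_r\le2M\delta^{-2}w(Y)\|\Z\|^2$ by \eqref{eq:psi}. Hence $E\omega_r\to0$.
On the event $\|\wh\h\|\le r$ we have $\|\wh\bH-\bH_n\|\le\Pn\omega_r$, so
Markov's inequality gives, for every $\epsilon>0$,
\[
\pr(\|\wh\bH-\bH_n\|>\epsilon)\le\pr(\|\wh\h\|>r)+E\omega_r/\epsilon .
\]
Let $n\to\infty$ and then $r\to0$.
\end{proof}

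\begin{proof}[Proof of Theorem~\ref{thm:vary}]
Put $\rho=(n\delta)^{-1/2}$, and let $C$ denote constants free of $n$. By (C0),
$\delta$ is bounded, so $n^{-1/2}=O(\rho)$. By (C3) we may assume
$\delta\ge n^{-1/4}$. By Lemma~\ref{lem:cons}, $\wh\h=o_p(1)$ and
$\bS(\bb^0)=\zero$.

\emph{Variance bounds.} By (C0), $m\ge m_0:=\delta_1/2$. The conditional density
$f(u-m)$ of $\xi$ is thus at most $f(m_0/2)$ for $|u|\le m_0/2$, and so
$\pr(|\xi|\le s\mid Y,\Z)\le Cs$ for all $s>0$. The increment
$\Delta(t)=\psi(\xi+t)-\psi(\xi)$ vanishes unless $|\xi|\le\delta+|t|$, and
\eqref{eq:psi} gives $(\delta+|t|)|\Delta(t)|\le(M+k)|t|/\delta$. Hence
\begin{equation}\label{eq:var}
E\{\Delta(t)^2\mid Y,\Z\}\le Ct^2/\delta^3,\qquad
f(m)/\delta\le E\{\psi(\xi)^2\mid Y,\Z\}\le C/\delta .
\end{equation}
The lower bound holds because $f(u-m)\ge f(m)$ on $[0,\delta]\subset[0,2m]$, and
$\int\psi^2\ge1/\delta$ by the Cauchy--Schwarz inequality. Now $f>0$, and
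$E\Z\Z\trans$ is nonsingular because $\bH$ is. It follows that
\begin{equation}\label{eq:G}
C^{-1}\bI_p\preceq\delta\bG\preceq C\bI_p .
\end{equation}

\emph{Linearization.} Consider the truncated increment of the score,
\[
\bT(\h)=-w(Y)Y\Z\,\Delta(-Y\h\trans\Z)\,\ind_{\{\|\Z\|\le n^{1/4}\}} .
\]
By \eqref{eq:psi}, \eqref{eq:var} and (C2), $\|\bT(\h)\|\le K:=Cn^{1/4}/\delta$
and $E\|\bT(\h)\|^2\le v:=C\|\h\|^2/\delta^3$. Bernstein's inequality states that
a real variable $T$ with $|T|\le K$ and $ET^2\le v$ satisfies
\[
\pr\{|(\Pn-E)T|>s\}\le2\exp\{-ns^2/(2v+2Ks)\},\qquad s>0 .
\]
Fix $\epsilon\in(0,1)$ and take $s=\epsilon(\|\h\|+\rho)$. Then
\[
\frac{2v+2Ks}{ns^2}\le\frac{C}{\epsilon^2}
\left\{\frac1{n\delta^3}+\frac{n^{1/4}}{(n\delta)^{1/2}}\right\}
\le\frac{C}{\epsilon^2n^{1/8}} .
\]
So each coordinate of $(\Pn-E)\bT(\h)$ exceeds $s$ in absolute value with
probability at most $2\exp(-\epsilon^2n^{1/8}/C)$. This bound still tends to $0$
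when summed over an $n^{-2}$-net of the unit ball with $O(n^{2p})$ points. The map
$\bT$ has Lipschitz constant at most $Cn^{1/2}/\delta^2\le Cn$, so passing to the
nearest point of the net costs $O(1/n)=o(\rho)$. Thus
\[
\sup_{\|\h\|\le1}\frac{\|(\Pn-E)\bT(\h)\|}{\|\h\|+\rho}=o_p(1).
\]
We now remove the truncation. By (C2), $n\,\pr(\|\Z\|>n^{1/4})\to0$. Hence, with
probability tending to one, $\Pn\bT(\h)=\bS_n(\bb^0+\h)-\bS_n(\bb^0)$ for all
$\h$. Also, by \eqref{eq:psi} and (C2),
\[
\|E\bT(\h)-\bS(\bb^0+\h)\|
\le C\|\h\|\delta^{-2}E\big(\|\Z\|^2\ind_{\{\|\Z\|>n^{1/4}\}}\big)
\le C\|\h\|(n\delta^4)^{-1/2}.
\]
Together with (C3) and \eqref{eq:pop}, these bounds give
\begin{equation}\label{eq:lin}
\bS_n(\wh\bb_\lambda)=\bS_n(\bb^0)+\bH\wh\h+o_p(\|\wh\h\|+\rho).
\end{equation}

\emph{Conclusion.} The left side of \eqref{eq:lin} is $O_p(\lambda)=o_p(\rho)$ by
\eqref{eq:foc}. The vector $\bS_n(\bb^0)$ has mean zero and covariance $\bG/n$,
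so it is $O_p(\rho)$ by \eqref{eq:G}. Since $\bH^{-1}$ is bounded,
\eqref{eq:lin} gives $\{1-o_p(1)\}\|\wh\h\|=O_p(\rho)$, and its remainder is
therefore $o_p(\rho)$. Multiplying by $\sqrt n\,\bG^{-1/2}$, whose norm is at
most $C/\rho$, we get
\[
\sqrt n\,\bG^{-1/2}\bH\wh\h
=\frac1{\sqrt n}\sumi\bG^{-1/2}w_iy_i\z_i\psi(\xi_i)+o_p(1).
\]
The summands are independent, with mean zero and covariance $\bI_p$. By
\eqref{eq:psi}, \eqref{eq:G} and (C2), their fourth moments are at most
$C/\delta^2=o(n)$. Lyapunov's central limit theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim is immediate. In the second, the statistic is the inner product
of $\sqrt n\,\bG^{-1/2}\bH\wh\h$ with the nonrandom unit vector
$\bG^{1/2}\bH^{-1}\z_0/\sigma$. Every subsequence has a further subsequence along
which this vector converges, and along it the limit law is $N(0,1)$.
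\end{proof}

\end{document}
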